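# The Compactness Theorem for Sample Compression Schemes Is Equivalent to the Ultrafilter Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

The compactness theorem of Ben-David and Litman builds a sample compression scheme of size $d$ on a concept space from schemes of size $d$ on its finite subspaces. Kalajdzievski reproved it with an ultrafilter, and asked when the hypotheses can be taken measurable.

We show that the ultrafilter can be removed neither from the proof nor from the scheme. For each $d\ge5$, the theorem for unlabelled schemes of size $d$ is equivalent over ZF to the ultrafilter lemma. It is provable in ZF exactly when $d\le1$. For $d\ge5$ we also construct a Borel parametrized class of finite and cofinite sets which has schemes of size $d$, all of which have a hypothesis containing a copy of a free ultrafilter as its trace on a fixed Borel set. Finally, the existence of a scheme of size $d$ with Borel hypotheses is $\mathbf\Sigma^1_2$-hard.

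## Introduction

A sample compression scheme, in the sense of Littlestone and Warmuth [16], keeps a bounded number of points of a labelled sample and recovers all the labels from them. Every class of finite VC dimension has one [17]. Recent work gives schemes of nearly quadratic size [4], which on finite domains can be made unlabelled [8]. Results for finite domains pass to infinite ones through the compactness theorem of Ben-David and Litman [3].

Kalajdzievski [11] proved the compactness theorem using ultralimits, and observed that the limit may have nonmeasurable hypotheses. He obtained universally measurable hypotheses for maximum, universally separable classes on a standard Borel space [11, Theorem 4.1.16]. The class in his nonmeasurable example also has a measurable scheme of the same size [11, Example 4.1.5]. He therefore asked whether a measurable scheme can always be found for a class of Borel sets, if necessary assuming that the class is image admissible Suslin. A constructive proof of the compactness theorem would be the natural route to a positive answer.

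We show that there is no such proof. Fix $d\ge5$. From any set $\Phi$ of three-literal clauses, in a set $Y$ of variables, we build a concept space whose domain contains $Y$ and a distinguished set $P$ of $d-2$ points. As $\mathcal H$ ranges over its schemes of size $d$, the set $\mathcal H(P)\cap Y$ ranges over exactly the models of $\Phi$. The construction uses no choice, and it follows that the compactness theorem implies the ultrafilter lemma. The construction also preserves Borel structure. This gives a negative answer to the question above, and shows that no $\mathbf\Pi^1_2$ condition characterizes when Borel hypotheses are possible.

Equivalences with the ultrafilter lemma are known for graph colouring (Läuchli [15]) and for many other constraint satisfaction problems [19, 12], and Tardif [21] relates such principles to nonmeasurable sets. Our contribution is to express arbitrary constraints in a compression scheme. The difficulty is that a scheme must handle all samples, including those that have nothing to do with a constraint. The closest earlier argument is that of Pálvölgyi and Tardos [18], who used contradictory constraints on hypotheses to show that a five-point class of VC dimension 2 has no unlabelled scheme of size 2. Other set-theoretic obstructions in learning concern monotone compression, which is a different notion [2, 9], or a badly chosen learning rule [5]. To our knowledge, no lower bound on the strength of the compactness theorem was known.

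Chapter 1 gives the definitions and a counting lemma. Chapter 2 contains the construction. In Chapter 3 we study the strength of the compactness theorem, and in Chapter 4 we turn to measurability. We work in ZF in Chapters 1–3, and in ZFC in Chapter 4.

# Chapter 1. Sample Compression Schemes

## 1.1 The Compactness Theorem

A **concept space** is a pair $(X,\mathcal C)$ with $\mathcal C\subseteq2^X$. For $S\subseteq X$ we write $\mathcal C\sqcap S=\{C\cap S:C\in\mathcal C\}$, and call $(S,\mathcal C\sqcap S)$ a **subspace**. The set $S$ is **shattered** if $\mathcal C\sqcap S=2^S$. The **VC dimension** is the supremum of the sizes of finite shattered sets.

**Definition 1.1.1.** An **unlabelled sample compression scheme of size $d$** is a function $\mathcal H:[X]^{\le d}\to2^X$ such that for every finite $S\subseteq X$ and every $C\in\mathcal C$ there is $\sigma\in[S]^{\le d}$ with
$$\mathcal H(\sigma)\cap S=C\cap S.$$
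The values of $\mathcal H$ are its **hypotheses**. All schemes below are unlabelled.

By counting subsets, a space with a scheme of size $d$ has VC dimension at most $d$.

**Notation 1.1.2.** $\mathrm{CT}_d$ is the statement that a concept space has a scheme of size $d$ whenever all its finite subspaces do. $\mathrm{UL}$ is the ultrafilter lemma: every proper filter on a set extends to an ultrafilter. Over ZF, $\mathrm{UL}$ is equivalent to the Boolean prime ideal theorem [10].

The next proof is the one in [11], arranged so that it uses no choice beyond $\mathrm{UL}$.

**Theorem 1.1.3 ([3], [11]).** *$\mathrm{UL}$ implies $\mathrm{CT}_d$ for every $d$.*

*Proof.* Let $I$ be the set of pairs $(F,G)$ where $F\subseteq X$ is finite and $G$ is a scheme of size $d$ on the subspace $F$. The sets $I_S=\{(F,G):S\subseteq F\}$, for finite $S$, generate a proper filter. Extend it to an ultrafilter $\mathfrak U$, and put
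$$x\in\mathcal H(\sigma)\iff\{(F,G)\in I_\sigma:x\in G(\sigma)\}\in\mathfrak U.$$
Given $S$ and $C$, the finitely many sets $\{(F,G)\in I_S:G(\sigma)\cap S=C\cap S\}$, for $\sigma\in[S]^{\le d}$, cover $I_S$. One of them lies in $\mathfrak U$, and the corresponding $\sigma$ is as required. ∎

## 1.2 Tight Sets

If $d+1$ points carry all traces but one, a scheme of size $d$ needs every proper subset of them. This constrains the hypotheses. The case $d=2$, $|\sigma|=1$ of the following lemma is used in [18, Theorem 6], and the corresponding property of representation maps is known [14, 6].

**Lemma 1.2.1.** *Let $\mathcal H$ be a scheme of size $d$. Suppose that $M\subseteq W\subseteq X$, $|W|=d+1$ and $\mathcal C\sqcap W=2^W\setminus\{M\}$. Then for every $\sigma\subsetneq W$,*
$$\mathcal H(\sigma)\cap(W\setminus\sigma)\ne M\setminus\sigma.$$

*Proof.* Put $h(\tau)=\mathcal H(\tau)\cap W$ for $\tau\subsetneq W$. Each of the $2^{d+1}-1$ traces is a value of $h$, so $h$ is a bijection onto $2^W\setminus\{M\}$. For nonempty $\rho\subseteq W$ the set $W\setminus\rho$ is shattered. Hence $\tau\mapsto h(\tau)\setminus\rho$ maps $2^{W\setminus\rho}$ onto itself, and is also a bijection.

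Let $\mathcal T=\{\tau\subsetneq W:h(\tau)\setminus\sigma=M\setminus\sigma\}$. For $\rho\subseteq\sigma$, let $n_\rho$ be the number of members of $\mathcal T$ disjoint from $\rho$. The bijections give $n_\emptyset=2^{|\sigma|}-1$, and $n_\rho=2^{|\sigma|-|\rho|}$ for $\rho\neq\emptyset$. By inclusion and exclusion, the number of members of $\mathcal T$ containing $\sigma$ is
$$\sum_{\rho\subseteq\sigma}(-1)^{|\rho|}n_\rho=(2-1)^{|\sigma|}-1=0.$$
In particular $\sigma\notin\mathcal T$. ∎

# Chapter 2. Concept Spaces from Formulas

## 2.1 Signed Triple Systems

**Definition 2.1.1.** A **signed triple system** $\mathcal A$ is a set $V$ together with a family of three-element subsets, called **triples**, each declared either positive or negative. Put $M_A=\emptyset$ for a positive triple $A$, and $M_A=A$ for a negative one. A **solution** is a set $U\subseteq V$ with $U\cap A\ne M_A$ for every triple $A$.

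Thus a solution meets every positive triple and contains no negative triple.

**Definition 2.1.2.** A **cycle of length** $k\ge2$ in a family of sets consists of distinct members $A_1,\dots,A_k$ and distinct points $x_i\in A_i\cap A_{i+1}$, with indices taken modulo $k$. A system is **sparse** if it has no cycle of length 2 or 3. Two distinct points are **adjacent** if some triple contains both. A **clique** is a set of pairwise adjacent points, possibly empty or a singleton.

In a sparse system, a clique with at least two points lies in exactly one triple. In particular, cliques have at most three points.

We first compress the samples which lie inside a clique.

**Lemma 2.1.3.** *Let $U$ be a solution of a sparse system on a linearly ordered set $V$. One can define sets $g(\tau)\subseteq V$, for the cliques $\tau$ with $|\tau|\le2$, so that $g(\emptyset)=U$ and the following holds. If $T$ is a clique, $B\subseteq T$, and $(T,B)$ is not of the form $(A,M_A)$, then $g(\tau)\cap T=B$ for some $\tau\in[T]^{\le2}$.*

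*Proof.* For each triple $A$ let $a_A$ be the first point of $(U\cap A)\triangle M_A$. For $\tau\subsetneq A$ put
$$g_A(\tau)=\begin{cases}(U\cap A)\triangle\tau,&a_A\notin\tau,\\ M_A\triangle(A\setminus\tau),&a_A\in\tau.\end{cases}$$
In both cases, $x\in g_A(\{x\})$ if and only if $x\notin U$. Define
$$g(\emptyset)=U,\qquad g(\{x\})=(\{x\}\setminus U)\cup\bigcup_{A\ni x}g_A(\{x\}),\qquad g(\{x,y\})=g_A(\{x,y\}),$$
where in the last formula $A$ is the triple containing $x$ and $y$. Distinct triples share at most one point, so $g(\tau)\cap A=g_A(\tau)$ whenever $\tau\subsetneq A$.

Given $(T,B)$, let $\tau_1=(U\triangle B)\cap T$. If $T$ lies in no triple, then $|T|\le1$ and $\tau_1$ works. So let $T\subseteq A$.

If $a_A\notin\tau_1$, then $|\tau_1|\le2$ and $g_A(\tau_1)\cap T=(U\cap T)\triangle\tau_1=B$.

If $a_A\in\tau_1$, then $B$ disagrees with $U$ at $a_A$, and so agrees with $M_A$ there. Hence $\tau_2=T\setminus(B\triangle M_A)$ contains $a_A$. Also $\tau_2\ne A$, because $(T,B)\ne(A,M_A)$. Therefore $g_A(\tau_2)\cap T=(M_A\cap T)\triangle(T\setminus\tau_2)=B$. ∎

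## 2.2 The Concept Space of a Triple System

For the rest of the chapter fix $d\ge5$, a set $P=\{p_1,\dots,p_{d-2}\}$ of new points, and $P'=P\setminus\{p_1\}$.

**Definition 2.2.1.** The concept space of a sparse system $\mathcal A$ has domain $X=P\cup V$ and two kinds of concepts.

- The **small** concepts are the sets $Q\cup B$ with $Q\subsetneq P$ and $B$ a clique, except for the sets $P'\cup A$ with $A$ a negative triple.
- The **large** concepts are the sets $X\setminus Z$, where $Z$ is a clique which is not a positive triple.

A concept is large exactly when it contains $P$.

**Proposition 2.2.2.** *If $\mathcal H$ is a scheme of size $d$ on this space, then $\mathcal H(P)\cap V$ is a solution of $\mathcal A$.*

*Proof.* Let $A$ be a triple and $W=P\cup A$, so that $|W|=d+1$. Every subset of $A$ is a clique, and the only clique containing $A$ is $A$.

If $A$ is positive, the small concepts give all subsets of $W$ not containing $P$, and the large concepts give all subsets containing $P$ except $P$ itself. If $A$ is negative, the small concepts give all subsets not containing $P$ except $P'\cup A$, and the large concepts give all subsets containing $P$.

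In each case exactly one trace $M$ is missing, and $M\setminus P=M_A$. Lemma 1.2.1 with $\sigma=P$ gives $\mathcal H(P)\cap A\ne M_A$. ∎

For the converse we use the compressed sets whose part in $V$ is not a clique. These lie in none of the sets $P\cup A$, so they are free to handle the remaining samples. As in the schemes of [18], the shape of a compressed set tells us how to read it.

**Proposition 2.2.3.** *If $V$ is linearly ordered and $U$ is a solution of $\mathcal A$, then there is a scheme $\mathcal H$ of size $d$ with $\mathcal H(P)=P\cup U$.*

*Proof.* Order the finite subsets of $V$ lexicographically. For a finite $\tau\subseteq V$ which is not a clique, let $e(\tau)$ be the first nonadjacent pair of distinct points in $\tau$. For a nonadjacent pair $E$, put
$$N(E)=\{v\in V:e(E\cup\{v\})=E\}.$$
Let $Q_1,\dots,Q_6$ be the nonempty proper subsets of $\{p_1,p_2,p_3\}$, with $Q_1=\{p_1\}$. Let $g$ be as in Lemma 2.1.3. We define $\mathcal H(Q\cup\tau)$, for $Q\subseteq P$, $\tau\subseteq V$ and $|Q|+|\tau|\le d$, by four mutually exclusive rules.

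**(R1)** If $\tau$ is a clique and $Q=P$, the value is $P\cup g(\tau)$.

**(R2)** If $\tau$ is a clique and $Q\ne P$, the value is $Q\cup\tau$, except that $\mathcal H(P'\cup A)=P\cup A$ for negative triples $A$.

**(R3)** If $\tau$ is not a clique and $Q=\emptyset$, the value is $P\cup\big(N(E)\setminus(\tau\setminus E)\big)$, where $E=e(\tau)$.

**(R4)** Suppose $\tau$ is not a clique and $Q\ne\emptyset$. If $|\tau|\le3$, then $\tau$ contains at most six cliques. List them in order as $B_1,\dots,B_k$, and put $\mathcal H(Q_i\cup\tau)=P\cup B_i$. If $|\tau|=4$ and $\tau$ contains a triple $A$, necessarily unique, put $\mathcal H(Q_1\cup\tau)=P\cup A$. All other values are $\emptyset$.

Now let $S\subseteq X$ be finite and let $C$ be a concept. Put
$$Q=C\cap S\cap P,\qquad T=S\cap V,\qquad B=C\cap T.$$
We need $\sigma\in[S]^{\le d}$ with $\mathcal H(\sigma)\cap S=Q\cup B$.

*Case 1: $B$ is not a clique.* Then $C$ is large, so $Q=S\cap P$ and $T\setminus B$ is a clique. Let $E=e(B)$, and note that $B\subseteq N(E)$. Take
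$$\sigma=E\cup\big(N(E)\cap(T\setminus B)\big),$$
which has at most five points. A nonadjacent pair in $\sigma$ has at most one point in the clique $T\setminus B$. It therefore lies in $E\cup\{v\}$ for some $v\in N(E)$, and so does not precede $E$. Thus $e(\sigma)=E$. By (R3), $\mathcal H(\sigma)=P\cup\big(N(E)\setminus(T\setminus B)\big)$, and this meets $S$ in $Q\cup B$.

*Case 2: $B$ is a clique and $Q\ne P$.* Take $\sigma=Q\cup B$, which has at most $(d-3)+3$ points. By (R2), $\mathcal H(\sigma)=\sigma$ unless $\sigma=P'\cup A$ with $A$ negative. No small concept contains such a set, so in that event $p_1\in C$. Since $p_1\notin Q$, we get $p_1\notin S$, and again $\mathcal H(\sigma)\cap S=\sigma$.

*Case 3: $Q=P$ and $T$ is a clique.* Then $C$ is large, so it meets every positive triple, and $(T,B)$ is not $(A,\emptyset)$ with $A$ positive. If $(T,B)=(A,A)$ with $A$ negative, take $\sigma=P'\cup A$ and use (R2). Otherwise take $\sigma=P\cup\tau$ with $\tau$ from Lemma 2.1.3, and use (R1).

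*Case 4: $Q=P$, $B$ is a clique, and $T$ is not.* If $|B|\le1$, let $\tau=B\cup e(T)$. If $|B|\ge2$, let $A$ be the triple containing $B$, pick $z\in T\setminus A$, and let $\tau=B\cup\{z\}$. In both cases $B\subseteq\tau\subseteq T$ and $\tau$ is not a clique. Either $|\tau|\le3$, or $|\tau|=4$ and $B$ is a triple. So (R4) gives $\sigma=Q_i\cup\tau$ with $|\sigma|\le5$ and $\mathcal H(\sigma)=P\cup B$. Finally $\sigma\subseteq S$, because $P\subseteq S$. ∎

**Remark 2.2.4.** If $V$ is linearly ordered, a scheme of size $d+1$ exists whether or not $\mathcal A$ has a solution. Change the value in (R1) to $P\cup\tau$, and take $\sigma=P\cup B$ in Cases 3 and 4.

## 2.3 The Concept Space of a Formula

**Definition 2.3.1.** A **formula** on a set $Y$ of variables is a set $\Phi\subseteq Y^3\times\{0,1\}^3$, whose members are called **clauses**. A set $U\subseteq Y$ is a **model** if for every clause $(y_1,y_2,y_3,\varepsilon)$ there is $i$ with $\chi_U(y_i)=\varepsilon_i$. Variables may repeat, so shorter clauses are included.

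We turn formulas into sparse systems by a standard kind of gadget argument. It rests on the following finite result.

**Theorem 2.3.2 (Erdős and Hajnal [7]).** *For all $r,k\ge2$ there is a finite family of $r$-element sets with no cycle of length at most $k$, such that every 2-colouring of the points makes some member monochromatic.*

**Lemma 2.3.3.** *For each $\varepsilon\in\{0,1\}^3$ there is a finite sparse system $\mathcal G_\varepsilon$ with three points $t_1,t_2,t_3$, called terminals, such that:*

1. *the terminals are at pairwise distance at least 4 in the adjacency graph;*
2. *an assignment of values in $\{0,1\}$ to the terminals extends to a solution if and only if some $t_i$ receives $\varepsilon_i$.*

*Proof.* Apply Theorem 2.3.2 with $r=6$ and $k=3$, and split each member into a positive and a negative triple. The result is sparse. It has no solution, since for any $U$ some member lies inside $U$ or outside $U$.

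Delete triples until the system is minimal without a solution. It still has a positive triple $A$, as otherwise $\emptyset$ would be a solution. Deleting $A$ leaves a system which has solutions, all of which miss $A$. So some solvable finite sparse system has a point belonging to no solution. By exchanging signs, another has a point belonging to every solution.

We can now impose "$x$ or $x'$" by a positive triple consisting of $x$, $x'$ and the special point of a fresh copy of the first system. We can impose "not both $x$ and $x'$" by a negative triple, using a fresh copy of the second.

Start with a positive triple $\{c_1,c_2,c_3\}$ and attach a path at each $c_i$.

- If $\varepsilon_i=1$, the path is $c_i,u_i,t_i$, and its consecutive pairs carry the conditions "not both", "or".
- If $\varepsilon_i=0$, the path is $c_i,u_i,u_i',t_i$, with the conditions "not both", "or", "not both".

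Given values at its ends, the path can be completed exactly when $c_i$ has value 0 or $t_i$ has value $\varepsilon_i$. This proves (2). Each triple of a path, and each fresh copy, is attached to the earlier part at a single point. So no new cycles arise, and the terminals are at distance at least 5. ∎

Fix these eight systems, and one extension of each extendable assignment. This takes finitely many choices.

**Definition 2.3.4.** Let $\Phi$ be a formula on $Y$. The system $\mathcal A_\Phi$ is obtained from $Y$ by adding a copy of $\mathcal G_\varepsilon$ for each clause $\kappa=(y_1,y_2,y_3,\varepsilon)$. In this copy $t_i$ is replaced by $y_i$, and each other point $w$ by the **private** point $(\kappa,w)$.

Each triple has at most one point in $Y$. The system is sparse, since a cycle either comes from a cycle of one $\mathcal G_\varepsilon$ or contains the image of a path between distinct terminals. We write $(X_\Phi,\mathcal C_\Phi)$ for its concept space.

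**Theorem 2.3.5.** *Let $d\ge5$, and let $\Phi$ be a formula on $Y$.*

1. *If $\mathcal H$ is a scheme of size $d$ on $(X_\Phi,\mathcal C_\Phi)$, then $\mathcal H(P)\cap Y$ is a model of $\Phi$.*
2. *If $Y$ can be linearly ordered, every model of $\Phi$ arises in this way.*
3. *If every finite subset of $\Phi$ has a model, every finite subspace of $(X_\Phi,\mathcal C_\Phi)$ has a scheme of size $d$.*

*Proof.* Part (1) follows from Proposition 2.2.2 and Lemma 2.3.3.

For (2), the fixed extensions turn a model into a solution of $\mathcal A_\Phi$. A linear order on $Y$ induces one on the clauses, and hence on all points. Apply Proposition 2.2.3.

For (3), let $F\subseteq X_\Phi$ be finite. Let $\Phi_0$ consist of the clauses with a private point in $F$, regarded as a formula on their variables together with $F\cap Y$. Then $F\subseteq X_{\Phi_0}$, and by (2) the finite space $(X_{\Phi_0},\mathcal C_{\Phi_0})$ has a scheme of size $d$.

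A triple of $\mathcal A_\Phi$ with two points in $X_{\Phi_0}$ has a private point there, so it belongs to $\mathcal A_{\Phi_0}$. Hence the trace of a clique on $X_{\Phi_0}$ is a clique of $\mathcal A_{\Phi_0}$. If that trace is a triple, it is the whole clique. It follows that $\mathcal C_\Phi\sqcap X_{\Phi_0}\subseteq\mathcal C_{\Phi_0}$, so the scheme restricts to one on $(F,\mathcal C_\Phi\sqcap F)$. ∎

For finite $\Phi$ and fixed $d$, the space can be written down in polynomial time. Parts (1) and (2) therefore give a reduction from 3-SAT.

**Corollary 2.3.6.** *For each fixed $d\ge5$, it is NP-hard to decide whether a finite concept space, given by its incidence matrix, has a scheme of size $d$.*

# Chapter 3. The Strength of the Compactness Theorem

## 3.1 Sizes at Least Five

**Definition 3.1.1.** Let $\mathfrak F$ be a proper filter on a set $I$. The formula $\Phi_{\mathfrak F}$ on $Y=2^I$ has clauses expressing the following conditions on $U\subseteq Y$:

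- $a\in U$, for each $a\in\mathfrak F$;
- $a\in U$ or $I\setminus a\in U$, for each $a\subseteq I$;
- $a,b,c$ are not all in $U$, whenever $a\cap b\cap c=\emptyset$.

**Lemma 3.1.2.** *The models of $\Phi_{\mathfrak F}$ are the ultrafilters extending $\mathfrak F$. Every finite subset of $\Phi_{\mathfrak F}$ has a model.*

*Proof.* Such an ultrafilter is clearly a model. Conversely, a model $U$ includes $\mathfrak F$ and omits $\emptyset$. If $a,b\in U$ and $a\cap b\subseteq c$, then $I\setminus c\notin U$, so $c\in U$. Thus $U$ is a filter, and the second condition makes it an ultrafilter.

A finite set of clauses requires only finitely many members of $\mathfrak F$ to lie in $U$. The principal ultrafilter at a point of their intersection satisfies it. ∎

**Theorem 3.1.3.** *For each $d\ge5$, ZF proves that $\mathrm{CT}_d$ and $\mathrm{UL}$ are equivalent.*

*Proof.* One direction is Theorem 1.1.3. Assume $\mathrm{CT}_d$, and let $\mathfrak F$ be a proper filter. By Lemma 3.1.2 and Theorem 2.3.5(3), the concept space of $\Phi_{\mathfrak F}$ has a scheme $\mathcal H$ of size $d$. By Theorem 2.3.5(1), $\mathcal H(P)\cap Y$ is an ultrafilter extending $\mathfrak F$. ∎

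## 3.2 Small Sizes

The next proof uses the known tree structure of classes of VC dimension one [1].

**Proposition 3.2.1.** *ZF proves $\mathrm{CT}_0$ and $\mathrm{CT}_1$.*

*Proof.* For $d=0$ the assumption leaves at most one concept. For $d=1$ it implies that no pair is shattered. We may suppose $\mathcal C\neq\emptyset$. After taking symmetric differences with one fixed concept, we may suppose $\emptyset\in\mathcal C$.

Put $\mathcal H(\emptyset)=\emptyset$, and let $\mathcal H(\{x\})$ be the intersection of the concepts containing $x$. The relation $y\in\mathcal H(\{x\})$ is a preorder. Two points of a common concept are comparable, as otherwise they would be shattered. So a nonempty finite set $C\cap S$ has a greatest element $x$, and then $C\cap S\subseteq\mathcal H(\{x\})\subseteq C$. ∎

For the remaining sizes we use the basic Fraenkel model [10, Section 4.3]. It has an infinite set $\mathbb A$ of atoms. Each of its sets has a finite **support** $E\subseteq\mathbb A$, meaning that the set is preserved by every permutation of $\mathbb A$ fixing $E$ pointwise. By the Jech–Sochor theorem [10, Theorem 6.1], for each ordinal $\alpha$ the $\alpha$-fold iterated power set of $\mathbb A$ in this model is isomorphic to that of some set in a model of ZF. The two examples below therefore transfer to ZF.

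Both use the same observation. Suppose that $\mathcal H$ is a scheme of size $k\ge1$, that $|S|=k+2$, and that every permutation of $S$ extends to a permutation of $X$ preserving $\mathcal H$. Then for $\sigma\in[S]^{\le k}$, the set $\mathcal H(\sigma)\cap S$ is one of $\emptyset$, $\sigma$, $S\setminus\sigma$, $S$. Comparing sizes, for $x\in S$ we get
$$\mathcal H(\sigma)\cap S\in\big\{\{x\},\,S\setminus\{x\}\big\}\implies\sigma=\{x\}.\tag{$*$}$$

**Example 3.2.2.** Let $X=\mathbb A$, and let $\mathcal C$ consist of the singletons and their complements. Every finite subspace has a scheme of size 3. Indeed, order it, and put $x\in\mathcal H(\sigma)$ when an odd number of points of $\sigma$ are at most $x$. A sample is compressed to the points at which its label changes, starting from 0, and there are at most three of these.

The whole space has no scheme of any size $k\ge1$. Otherwise take a set $S$ of $k+2$ atoms outside a support of the scheme, and $x\in S$. By $(*)$, the traces $\{x\}$ and $S\setminus\{x\}$ must both equal $\mathcal H(\{x\})\cap S$, which is impossible.

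**Example 3.2.3.** Let $X_i=\mathbb A\times\{i\}$ and $X=X_1\cup X_2\cup X_3$. The concepts are the unions of at most two blocks $X_i$, together with the sets $X_i\setminus\{x\}$. On an ordered finite subspace, use the traces of the following hypotheses:

- $\mathcal H(\emptyset)=\emptyset$;
- $\mathcal H(\{x\})=\{y\in X_i:y\le x\}$ for $x\in X_i$;
- $\mathcal H(\{y,x\})=X_i\setminus\{y\}$ for $y<x$ in $X_i$;
- $\mathcal H(\{x,x'\})=X_i\cup X_j$ for $x\in X_i$, $x'\in X_j$ and $i\ne j$.

A sample with no positive point is compressed to $\emptyset$, and one with positive points in two blocks to a positive point from each. Otherwise keep the last positive point, together with the earlier negative point of its block if there is one. This is a scheme of size 2.

Suppose the whole space had a scheme $\mathcal H$ of size 2, with support $E$. Take an atom $a\notin E$. The set $W=\{a\}\times\{1,2,3\}$ carries every trace except $W$. By Lemma 1.2.1, some $x=(a,i)$ lies outside $\mathcal H(\emptyset)$. The positive sample on $\{x\}$ then forces $x\in\mathcal H(\{x\})$. Now take a four-element set $S\subseteq(\mathbb A\setminus E)\times\{i\}$ containing $x$. By $(*)$, the trace $S\setminus\{x\}$ forces $x\notin\mathcal H(\{x\})$, a contradiction.

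Combining the proposition with the two examples, we get:

**Theorem 3.2.4.** *Assume ZF is consistent. Then ZF proves $\mathrm{CT}_d$ if and only if $d\le1$. For $d\ge3$, the statement remains unprovable when its conclusion asks only for a scheme of some finite size.*

# Chapter 4. Measurability of Hypotheses

## 4.1 A Class with an Unavoidable Nonmeasurable Hypothesis

Call a formula $\Phi$ on $Y$ **Borel** if $Y$ is a standard Borel space and $\Phi$ is a Borel set. Then $X_\Phi$ is a standard Borel space. Every adjacent pair contains a private point, which names its clause. Hence adjacency is Borel, and the triple through an adjacent pair, with its sign, is a Borel function of the pair.

The small concepts, and the complements of the large ones, therefore form Borel families of finite sets. So $\mathcal C_\Phi$ is **Borel parametrized**: it is indexed by a standard Borel space in such a way that membership is a Borel relation. In particular it is image admissible Suslin.

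We call a scheme **jointly Borel** if $\{(\sigma,x):x\in\mathcal H(\sigma)\}$ is Borel. Such a scheme has Borel hypotheses, and satisfies the joint measurability condition (M5) of [11].

**Lemma 4.1.1.** *For $d\ge5$ and a Borel formula $\Phi$, the following are equivalent.*

1. *$\Phi$ has a Borel model.*
2. *$(X_\Phi,\mathcal C_\Phi)$ has a jointly Borel scheme of size $d$.*
3. *$(X_\Phi,\mathcal C_\Phi)$ has a scheme of size $d$ with Borel hypotheses.*

*Proof.* Clearly (2) implies (3), and (3) implies (1) by Theorem 2.3.5(1).

Assume (1). The fixed extensions give a Borel solution $U$. Apply Proposition 2.2.3 with a Borel linear order. Whether $x\in\mathcal H(\sigma)$ is decided by a finite rule, which inspects only the points of $\sigma\cup\{x\}$ and the triples through two of them. It tests order, adjacency, signs, membership in $U$, and equality with the points $p_i$. All these tests are Borel. ∎

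**Theorem 4.1.2.** *For each $d\ge5$ there is a Borel parametrized class $\mathcal C$ of finite and cofinite subsets of a standard Borel space $X\supseteq2^{\mathbb N}$, with VC dimension $d$, such that*
$$\{\mathcal H(P)\cap2^{\mathbb N}:\mathcal H\text{ is a scheme of size }d\}$$
*is the set of free ultrafilters on $\mathbb N$. In particular, schemes of size $d$ exist, and each has a hypothesis which is not universally measurable.*

*Proof.* Let $\mathfrak F$ be the filter of cofinite subsets of $\mathbb N$. The formula $\Phi_{\mathfrak F}$ is Borel, and its models are the free ultrafilters. Take its concept space and apply Theorem 2.3.5. The VC dimension is at most $d$ because a scheme exists. It is at least $d$ because $P$ together with two points of a triple is shattered.

By Sierpiński's theorem [20], no free ultrafilter is measurable for the completed coin-tossing measure on $2^{\mathbb N}$. ∎

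**Remark 4.1.3.** By the isomorphism theorem for measures [13, Theorem 17.41], we may take $X=[0,1]$, with $\mathcal H(P)$ never Lebesgue measurable. Moreover $\mathcal C$ is closed in $2^X$, since the cliques form a closed set in which the triples are isolated. So the nonmeasurable set does not come from the pointwise closure of the class, as it does in [11, Example 4.1.5].

## 4.2 Criteria for Borel Hypotheses

One might still hope to extend the sufficient conditions of [11] to a simple characterization. We rule this out with a theorem on the **shift graph**. Its vertex set is the space $[\mathbb N]^{\mathbb N}$ of infinite subsets of $\mathbb N$, and it joins each $x$ to $x\setminus\{\min x\}$. The closed subsets of $[\mathbb N]^{\mathbb N}$ carry the Effros Borel structure.

**Theorem 4.2.1 (Todorčević and Vidnyánszky [22, Theorem 1.3]).** *The closed sets $F\subseteq[\mathbb N]^{\mathbb N}$ on which the shift graph has a Borel proper 3-colouring form a $\mathbf\Sigma^1_2$-complete set.*

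Consider spaces $(X_F,\mathcal C_F)$ of finite and cofinite concepts, with $F$ ranging over a standard Borel space. We call this a **Borel family** if all the $X_F$ lie in one standard Borel space, and the relations $x\in X_F$, $D\in\mathcal C_F$ and $X_F\setminus D\in\mathcal C_F$ are Borel in $F$, the point $x$ and the finite set $D$.

**Theorem 4.2.2.** *For each $d\ge5$ there is a Borel family of concept spaces, all having schemes of size $d$, for which*
$$\{F:(X_F,\mathcal C_F)\text{ has a scheme of size }d\text{ with Borel hypotheses}\}$$
*is $\mathbf\Sigma^1_2$-complete, and hence is not $\mathbf\Pi^1_2$. The same holds for jointly Borel schemes.*

*Proof.* Let $Y=[\mathbb N]^{\mathbb N}\times\{1,2,3\}$. For closed $F$, let $\Phi_F$ express the following conditions on $U\subseteq Y$:

- for each $x$, some $(x,i)$ is in $U$;
- for each edge $\{x,x'\}\subseteq F$ of the shift graph and each $i$, the points $(x,i)$ and $(x',i)$ are not both in $U$.

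Membership of a clause in $\Phi_F$ is Borel jointly in the clause and $F$. So the concept spaces of the $\Phi_F$ form a Borel family.

In a finite subgraph of the shift graph, a vertex with least minimum has at most one neighbour. Finite subgraphs are therefore 3-colourable, and finite subsets of $\Phi_F$ have models. By Theorems 2.3.5(3) and 1.1.3, every space in the family has a scheme of size $d$.

A Borel model gives a Borel 3-colouring of $F$, by assigning to $x$ the least $i$ with $(x,i)\in U$. Conversely, a Borel 3-colouring, extended by a constant outside $F$, has a Borel model as its graph. Now apply Lemma 4.1.1 and Theorem 4.2.1. ∎

# Open Questions

For $d=2,3,4$ we have shown that $\mathrm{CT}_d$ is unprovable in ZF, but we have not determined its strength. Does $\mathrm{CT}_2$ already imply the ultrafilter lemma?

Our encoding depends on the exact count in Lemma 1.2.1, and by Remark 2.2.4 one additional point defeats it. Does the ultrafilter lemma follow if the conclusion of $\mathrm{CT}_d$ is weakened to size $d+1$? The count also fails for labelled schemes, and for the $n$-copy schemes of [11] with $n\ge2$. Are their compactness theorems equivalent to the ultrafilter lemma?

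# Bibliography

[1] S. Ben-David. 2 notes on classes with Vapnik–Chervonenkis dimension 1. arXiv:1507.05307.

[2] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence* 1 (2019).

[3] S. Ben-David and A. Litman. Combinatorial variability of Vapnik–Chervonenkis classes with applications to sample compression schemes. *Discrete Appl. Math.* 86 (1998).

[4] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.

[5] M. J. de Arruda Campos, G. Fernandes and V. de Oliveira Rodrigues. A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC. arXiv:2608.30246.

[6] J. Chalopin, V. Chepoi, S. Moran and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. arXiv:1812.02099.

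[7] P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.* 17 (1966).

[8] S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478.

[9] K. P. Hart. Machine learning and the continuum hypothesis. *Nieuw Arch. Wiskd.* (5) 20 (2019).

[10] T. Jech. *The Axiom of Choice.* North-Holland, 1973.

[11] D. Kalajdzievski. *Measurability Aspects of the Compactness Theorem for Sample Compression Schemes.* M.Sc. thesis, University of Ottawa, 2012. arXiv:1205.5819.

[12] T. Kátay, L. M. Tóth and Z. Vidnyánszky. The CSP dichotomy, the axiom of choice, and cyclic polymorphisms. arXiv:2310.00514.

[13] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[14] D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. *J. Mach. Learn. Res.* 8 (2007).

[15] H. Läuchli. Coloring infinite graphs and the Boolean prime ideal theorem. *Israel J. Math.* 9 (1971).

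[16] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[17] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM* 63 (2016).

[18] D. Pálvölgyi and G. Tardos. Unlabeled compression schemes exceeding the VC-dimension. arXiv:1811.12471.

[19] D. Rorabaugh, C. Tardif and D. Wehlau. Logical compactness and constraint satisfaction problems. arXiv:1609.05221.

[20] W. Sierpiński. Fonctions additives non complètement additives et fonctions non mesurables. *Fund. Math.* 30 (1938).

[21] C. Tardif. Constraint satisfaction problems, compactness and non-measurable sets. arXiv:2508.14838.

[22] S. Todorčević and Z. Vidnyánszky. A complexity problem for Borel graphs. *Invent. Math.* 226 (2021). arXiv:1710.05079.
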